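# Affine Inner Maps Are Already Hard: Sample Complexity of Smooth Non-Convex Compositional Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

When the inner function of a stochastic compositional problem is affine, one oracle call reveals a whole component. This suggests estimating the mean matrix once and then optimizing offline. Under a Frobenius-norm bound on the noise, that strategy finds an $\varepsilon$-stationary point with $\Theta(\varepsilon^{-2})$ samples. We show that under an operator-norm bound no strategy achieves this rate uniformly in the dimension. Even if every sampled matrix is a contraction, the domain is the unit ball, the outer function is known and computation is free, $\Omega(\varepsilon^{-3}/\log^2(1/\varepsilon))$ samples are necessary. A variant of SARAH-Compositional uses $O(\varepsilon^{-3})$. If the operator norm is bounded in second moment, the complexity is exactly $\Theta(\varepsilon^{-3})$.

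## 1 Introduction

We study the compositional problem

$$
\min_{x\in\mathbb B}\ \Phi(x)=f(g(x)),\qquad g(x)=\mathbb E\,g_j(x),\qquad g_j(x)=A_jx+b_j,\tag{1}
$$

where $\mathbb B$ is the unit ball of $\mathbb R^d$, the function $f:\mathbb R^l\to\mathbb R$ is smooth and possibly non-convex, and $(A_j,b_j)$ is random. Yuan, Lian and Liu (2019) proposed SARAH-Compositional for general smooth inner maps, with an online Incremental First-order Oracle (IFO) bound of $O(\varepsilon^{-3})$. Two of their three applications have affine inner maps.

- **Portfolio management.** Here $g_j(x)=(x,\langle r_j,x\rangle)$ for a random return vector $r_j$. The noise in $A_j$ has rank one, so its Frobenius and operator norms agree.
- **Policy evaluation.** Here $A_j$ contains a transition matrix with one sampled successor per state. Its squared Frobenius norm is the number of states, while its squared operator norm is only the largest in-degree.

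Yuan et al. measure the smoothness of the inner Jacobian in the Frobenius norm, which they regard as a slight strengthening. They measure its size and variance in the operator norm. For affine maps the first condition is empty, and only operator-norm bounds remain. This leads to our question:

> *Does the choice of matrix norm change the complexity of (1)? In particular, can $\varepsilon^{-3}$ samples be necessary when the only unknown is a single affine map?*

Averaging reduces variance at a dimension-free rate in the Frobenius norm, but not in the operator norm. For example, the mean of $N$ random diagonal sign matrices typically has norm $1$ when $d\gg2^N$. This alone does not make optimization hard, because an optimizer needs $A=\mathbb EA_j$ only along one trajectory and can inspect and reuse its matrices freely.

In this paper we prove that, in the worst case, this freedom saves at most logarithmic factors. Table 1 summarizes the results.

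| Bound on the matrices | Upper bound | Lower bound |
|---|---|---|
| Frobenius norm (standard) | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ |
| **Operator norm, almost surely (this work)** | $\varepsilon^{-3}$ | $\varepsilon^{-3}/\log^2(1/\varepsilon)$ |
| **Operator norm, second moment (this work)** | $\varepsilon^{-3}$ | $\varepsilon^{-3}$ |

*Table 1: Dimension-free sample complexity of (1) with a known outer function.*

**Related Works** Stochastic compositional gradient methods go back to Wang, Fang and Liu (2017). The rate $\varepsilon^{-3}$ was obtained by Yuan et al. (2019) and Zhang and Xiao (2019) with the SARAH/SPIDER estimator (Nguyen et al., 2017; Fang et al., 2018; Wang et al., 2019). Our upper bound is a routine adaptation of that technique.

The closest lower bounds count local queries. Arjevani et al. (2019) prove $\Omega(\varepsilon^{-3})$ under mean-squared smoothness. Peng, Tang and Jia (2026) treat individually smooth finite sums, and Chen et al. (2026) allow stored samples to be queried again. These constructions hide information in parts of a nonlinear component that have not yet been queried. An affine component has no such parts.

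Our model is instead a restricted compositional form of the global oracle of Foster et al. (2019), who obtain $\widetilde\Theta(\varepsilon^{-2})$ for convex losses. We know of no published lower bound for (1) beyond $\Omega(\varepsilon^{-2})$.

Several ingredients of our construction have precedents.

- Exponentially many decoys appear in counterexamples to uniform convergence (Shalev-Shwartz et al., 2009; Feldman, 2016).
- Exhausting samples through reuse is the theme of lower bounds in adaptive data analysis (Hardt and Ullman, 2014), where an adversary chooses queries interactively.
- Running many chains in parallel follows Fang et al. (2018).
- Our conserved quantity is modelled on the excitation number of Tavis and Cummings (1968).

**Contributions** The main contribution is the lower bound of Theorem 7. It shows that the exponent $3$ is optimal with linear inner maps, almost surely bounded noise, a known outer function, a bounded domain and unlimited computation. Together with two short upper bounds, it shows that changing the matrix norm changes the complexity by a factor $\widetilde\Theta(1/\varepsilon)$.

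**Notational Conventions** We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a linear map. The Frobenius and Schatten norms are $\|\cdot\|_F$ and $\|\cdot\|_{S_p}$. Matrices carry the trace inner product, and PSD means positive semidefinite. We set $[r]=\{1,\dots,r\}$ and $t_\pm=\max(\pm t,0)$. The normal cone of a convex set $\mathcal C$ at $x$ is $N_{\mathcal C}(x)$. A subscript $\mathcal S$ denotes the average over a batch $\mathcal S$.

**Organization** §2 gives the model and the algorithm, §3 states the results, and §4 concludes. The theorems are proved in §A and the auxiliary lemmas in §B.

## 2 SARAH for Affine Compositional Optimization

**Definition 1 (Algorithm with $N$ samples).** Such an algorithm receives the whole function $f$ and $N$ independent draws of $(A_j,b_j)$. Its output $\widetilde x\in\mathbb B$ is any measurable function of these data and of independent randomness.

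Every online method making at most $N$ inner IFO calls is of this form, however many outer calls it makes.

**Definition 2 ($\varepsilon$-accurate solution).** Let $\operatorname{res}(x)=\operatorname{dist}(0,\nabla\Phi(x)+N_{\mathbb B}(x))$. A random point $\widetilde x$ is $\varepsilon$-accurate if $\mathbb E\operatorname{res}(\widetilde x)^2\le\varepsilon^2$.

On our hard instances, $\operatorname{res}(x)=\|\nabla\Phi(x)\|$ throughout $\mathbb B$.

**Assumption 3 (Outer function).** On $\mathbb R^l$ we have $\|\nabla f\|\le1$, and $\nabla f$ is $1$-Lipschitz.

**Assumption 4 (Boundedness).** $\|A_j\|\le1$ and $\|b_j\|\le1$ for every $j$.

**Assumption 5 (Second moments).** $\mathbb E\|A_j\|^2\le1$ and $\mathbb E\|b_j\|^2\le1$.

Assumption 4 implies Assumption 5. Under Assumptions 3 and 4, all the hypotheses of Yuan et al. hold on $\mathbb B$. In their notation,

$$L_g=H_1=0,\qquad M_g=M_f=L_f=1,\qquad H_2,H_3\le4.$$

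SARAH-Compositional maintains a matrix estimate of the Jacobian. By the example in §1, its restart estimate need not be accurate in operator norm. Algorithm 1 therefore tracks only vectors.

> **Algorithm 1 (Vector form of SARAH-Compositional).** Input an integer $q$, and set $x_0=0$. For $t=0,\dots,q^2-1$:
>
> 1. If $q$ divides $t$, draw independent batches $\mathcal S,\mathcal S'$ of size $q^2$ and set
> $$\boldsymbol g_t=A_{\mathcal S}x_t+b_{\mathcal S},\qquad u_t=\nabla f(\boldsymbol g_t),\qquad \boldsymbol F_t=A_{\mathcal S'}^\top u_t.$$
> 2. Otherwise, draw independent batches $\mathcal S,\mathcal S'$ of size $q$ and set
> $$\boldsymbol g_t=\boldsymbol g_{t-1}+A_{\mathcal S}(x_t-x_{t-1}),\qquad u_t=\nabla f(\boldsymbol g_t),\qquad \boldsymbol F_t=\boldsymbol F_{t-1}+A_{\mathcal S'}^\top(u_t-u_{t-1}).$$
> 3. Let $x_{t+1}$ be the projection of $x_t-\boldsymbol F_t/4$ onto $\mathbb B$.
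>
> Return a uniformly random element of $x_1,\dots,x_{q^2}$.

## 3 Complexity Analysis

**Theorem 6 (Upper bound).** Under Assumptions 3 and 5, Algorithm 1 with $q=\lceil20/\varepsilon\rceil$ is $\varepsilon$-accurate and uses at most $4q^3$ samples.

Our main result shows that this rate cannot be substantially improved.

**Theorem 7 (Lower bound).** There are universal constants $c,\varepsilon_0>0$ with the following property. Let $\varepsilon\le\varepsilon_0$, and consider either

1. Assumption 4 and $N\le c\,\varepsilon^{-3}/\log^2(1/\varepsilon)$, or
2. Assumption 5 and $N\le c\,\varepsilon^{-3}$.

Then there are dimensions $d,l\le\exp(O(\varepsilon^{-5}))$ and a function $f$ satisfying Assumption 3 for which the following holds. For every algorithm with $N$ samples, some finitely supported law with $b_j=0$ satisfies the stated assumption and gives

$$\mathbb P\big(\operatorname{res}(\widetilde x)\ge2\varepsilon\big)\ge0.8 .$$

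For comparison, we record the standard guarantee for estimating the map once.

**Proposition 8 (Plug-in).** Suppose Assumptions 3 and 5 hold and $\mathbb E\|A_j-A\|_{S_p}^2\le v$ for some $p\in[2,\infty)$. For a batch $\mathcal S$ of size $N$, any minimizer $\widetilde x$ of $f(A_{\mathcal S}x+b_{\mathcal S})$ over $\mathbb B$ satisfies

$$\mathbb E\operatorname{res}(\widetilde x)^2\le\frac{32(p-1)v+2}{N}.$$

Conversely, $\Omega(\varepsilon^{-2})$ samples are necessary even when $d=l=1$.

**Corollary 9 (Frobenius versus operator norm).** Under Assumption 3, the dimension-free sample complexity of (1) is $\widetilde\Theta(\varepsilon^{-3})$ under Assumption 4 and $\Theta(\varepsilon^{-3})$ under Assumption 5. Adding the condition $\mathbb E\|A_j-A\|_F^2\le1$ lowers both to $\Theta(\varepsilon^{-2})$.

Taking $p=2+\log\min(d,l)$ gives $v=O(1)$, so $O(\varepsilon^{-2}(1+\log\min(d,l)))$ samples always suffice. Any instance proving Theorem 7 must therefore have dimension $\exp(\widetilde\Omega(1/\varepsilon))$.

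The proof of Theorem 7 has three parts.

First, we build a ladder of $K\approx1/\varepsilon$ levels in which each sample supplies a way to move up one level. A conservation law shows that $n$ samples reach only $O(n)$ levels, however they are combined. Decoy ladders prevent the algorithm from guessing a point higher up.

Second, we run $r\approx\varepsilon^{-2}$ ladders, with each sample serving one of them. Placing their states side by side would force sample matrices of norm $\sqrt r$. Instead, samples act on the tensor product of all $r$ states, where they are contractions. A binary tree inside $f$ keeps this product up to date, and its depth causes the logarithmic loss.

Third, states are represented by PSD matrices. All couplings then push in the PSD order and cannot cancel. This excludes stationary points until a constant fraction of the ladders has been climbed, which takes $\Omega(Kr)$ samples.

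## 4 Conclusion

The online rate of recursive variance reduction is optimal, up to logarithms, already for affine inner maps bounded in operator norm. A Frobenius bound on the noise removes a full power of $1/\varepsilon$.

We do not know whether the factor $\log^2(1/\varepsilon)$ can be removed under Assumption 4, or whether $\varepsilon^{-2}\log d$ is optimal in intermediate dimensions. Our outer function is non-convex, so the lower bound does not apply to the particular convex objectives usually paired with the two examples of §1.

## A Detailed Analysis of the Complexity Theorems

### A.1 Proof of Theorem 6

Within an epoch, $\boldsymbol g_t-g(x_t)$ and $\boldsymbol F_t-A^\top u_t$ are martingales. Their initial second moments are at most $4/q^2$ and $1/q^2$. We also have $\mathbb E\|u_s-u_{s-1}\|^2\le\mathbb E\|x_s-x_{s-1}\|^2$. Hence the increment of either martingale at time $s$ has second moment at most $\mathbb E\|x_s-x_{s-1}\|^2/q$.

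Put $d_t=x_{t+1}-x_t$ and $\xi_t=\boldsymbol F_t-\nabla\Phi(x_t)$. Then $\|\xi_t\|\le\|\boldsymbol F_t-A^\top u_t\|+\|\boldsymbol g_t-g(x_t)\|$. Each increment affects at most $q$ iterations, so

$$\sum_t\mathbb E\|\xi_t\|^2\le10+4\sum_t\mathbb E\|d_t\|^2.$$

The projection gives $-\boldsymbol F_t-4d_t\in N_{\mathbb B}(x_{t+1})$, and therefore $\langle\boldsymbol F_t,d_t\rangle\le-4\|d_t\|^2$. Since $\nabla\Phi$ is $1$-Lipschitz,

$$\Phi(x_{t+1})\le\Phi(x_t)-3\|d_t\|^2+\tfrac12\|\xi_t\|^2,\qquad \operatorname{res}(x_{t+1})\le5\|d_t\|+\|\xi_t\|.$$

As $\Phi(0)-\min_{\mathbb B}\Phi\le1$, summing gives $\sum_t\mathbb E\|d_t\|^2\le6$ and $\sum_t\mathbb E\|\xi_t\|^2\le34$. Thus $\mathbb E\operatorname{res}(\widetilde x)^2\le368/q^2\le\varepsilon^2$. Each of the $q$ epochs uses at most $4q^2$ samples. ∎

### A.2 Proof of Proposition 8

For $p\ge2$, Ball, Carlen and Lieb (1994) give

$$\tfrac12\big(\|X+Y\|_{S_p}^2+\|X-Y\|_{S_p}^2\big)\le\|X\|_{S_p}^2+(p-1)\|Y\|_{S_p}^2.$$

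Symmetrization and induction yield $\mathbb E\|A_{\mathcal S}-A\|^2\le4(p-1)v/N$. On $\mathbb B$, the plug-in gradient differs from $\nabla\Phi$ by at most $2\|A_{\mathcal S}-A\|+\|b_{\mathcal S}-\mathbb Eb_j\|$. This proves the upper bound.

For the converse, let $f'(y)=\max(-1,\min(1,y))$, $A_j=1$, and $b_j\in\{-1,1\}$ with mean $b=\pm4\varepsilon$. Then $\operatorname{res}(x)=\min(1,|x+b|)$. An $\varepsilon$-accurate output determines the sign of $b$ with probability at least $15/16$, which requires $\Omega(\varepsilon^{-2})$ coin tosses. ∎

### A.3 The hard instance and the key lemma

Fix integers $K,J\ge1$ and $h\ge2$. Put

$$r=2^{h-1},\qquad M=8K,\qquad \beta=\frac1{100\sqrt h}.$$

**One ladder.** Let

$$\mathcal H=\mathbb R^{\{0,\dots,K\}}\otimes(\mathbb R^2)^{\otimes M}\otimes\mathbb R^{\{0,\dots,J\}}.$$

We call the three factors the *level*, the *cells* and the *copy*. Standard basis vectors are written $e_0,e_1,\dots$. The operator $\Lambda$ multiplies level $k$ by $k$. With $u=(1,1)/\sqrt2$, the start vector is $\mathbf e=e_0\otimes u^{\otimes M}\otimes e_0$.

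**The variables.** Take $r$ such spaces $\mathcal H_1,\dots,\mathcal H_r$, with level operators $\Lambda_i$. An operator on some tensor factors is always extended by the identity on the others.

A *node* is a dyadic interval $G\subseteq[r]$. The nodes form a binary tree with root $o=[r]$ and leaves $i\in[r]$. Define

$$w_G=\frac{|G|}r,\qquad \mathcal H_G=\bigotimes_{i\in G}\mathcal H_i,\qquad \Lambda_G=\frac1{|G|}\sum_{i\in G}\Lambda_i,\qquad E_G=(\mathbf e\mathbf e^\top)^{\otimes G}.$$

Note that $\sum_Gw_G=h$. For a leaf $i$, let $\mathcal H_i'=\bigotimes_{i'\ne i}\mathcal H_{i'}$, so that $\mathcal H_i\otimes\mathcal H_i'=\mathcal H_o$. For other nodes, let $\mathcal H_G'=\mathbb R$.

A symmetric matrix is *graded* if it commutes with every $\Lambda_i$ acting on its space. Node $G$ holds a pair $Z_G=(X_G,Y_G)$ of graded matrices, on $\mathcal H_G$ and $\mathcal H_G\otimes\mathcal H_G'$ respectively. Our space $\mathbb R^d$ is the space $\mathcal E$ of all $Z=(Z_G)_G$, with Euclidean norm

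$$\|Z\|^2=\sum_Gw_G\|Z_G\|_F^2,\qquad \|Z_G\|_F^2=\|X_G\|_F^2+\|Y_G\|_F^2.$$

Gradients on $\mathcal E$ refer to this norm.

A family $(Q_i)$ of orthogonal projectors on the $\mathcal H_i$ is *admissible* if each $Q_i$ commutes with $\Lambda_i$ and fixes $\mathbf e$. It induces an orthogonal projector $\mathcal Q$ on $\mathcal E$. This projector multiplies each matrix on both sides by the tensor product of the $Q_i$ over that matrix's factors.

**A convex set.** For PSD $B$ on $\mathcal H_G\otimes\mathcal H_G'$, put $\operatorname{mar}B=(\operatorname{tr}'B^2)^{1/2}$, where $\operatorname{tr}'$ is the partial trace over $\mathcal H_G'$. Then $\|\operatorname{mar}B\|_F=\|B\|_F$. Let $\mathcal K_G$ consist of the graded pairs in the closed convex cone generated by

$$\big(C(\operatorname{mar}B)C^\top,\ (C\otimes C')B(C\otimes C')^\top\big),\qquad B\succeq0,\quad C\text{ arbitrary},\quad\|C'\|\le1.\tag{2}$$

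Set

$$\mathcal C=\{Z:\ Z_G\in\mathcal K_G\text{ and }\|X_G\|_F\le1\text{ for all }G\}.$$

**Lemma 10 (The cone).**

1. $\mathcal K_G$ consists of PSD pairs. It contains $(B,0)$ and $(\operatorname{mar}B,B)$ for all graded PSD matrices $B$ of the appropriate sizes.
2. $\mathcal K_G$ is invariant under multiplication by $\varphi(\Lambda_G)$ for every $\varphi\ge0$. Also, $\mathcal Q\mathcal C\subseteq\mathcal C$ for every admissible family.
3. If $(X,Y)\in\mathcal K_G$, then $\|\varphi(\Lambda_G)Y\|_F\le\|\varphi(\Lambda_G)X\|_F$ for every real function $\varphi$.

In particular, $\mathcal C$ is compact and convex, and $\|Z\|\le\sqrt{2h}$ on $\mathcal C$.

**The known potential.** The *target* of a node with children $G_1,G_2$ is $T_G=X_{G_1}\otimes X_{G_2}$. The target of a leaf is $T_i=X_o$. Let $p_G(\ell)$ be the squared Frobenius norm of the block of $X_G$ on which $\Lambda_G=\ell$. Define

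$$\omega_G(\ell)=\sum_{\ell'}(\ell-\ell')_+\,p_G(\ell'),\qquad D_G=\langle\omega_G(\Lambda_G)Y_G,T_G\rangle,$$

$$V(Z)=\sum_Gw_G\Big[\tfrac12\langle X_G,\Lambda_GX_G\rangle+\tfrac1{16}D_G+K\big(\|X_G\|_F^2-1\big)\big(2-\langle X_G,E_G\rangle\big)\Big].\tag{3}$$

The first term rewards high levels. The second pulls a node toward its target when the target is higher. The third pushes $\|X_G\|_F$ to $1$.

Each bracket is a sum of boundedly many multilinear forms of degree at most five and norm $O(K)$. On $\mathcal C$, all their arguments have Frobenius norm at most $1$. Moreover, the nodes whose target involves a given $X_G$ have total weight at most $2w_G$. Hence $\nabla V$ is $(\lambda/2)$-Lipschitz on $\mathcal C$, where $\lambda=C_0K$ for a universal constant $C_0\ge100$.

Consider the Moreau envelope

$$\psi(Z)=\min_{Z'\in\mathcal C}\Big\{-V(Z')+\tfrac\lambda2\|Z-Z'\|^2\Big\}.$$

The minimized function is $(\lambda/2)$-strongly convex on $\mathcal C$. Its minimizer $\operatorname{prox}Z$ is therefore unique and $2$-Lipschitz in $Z$. The gradient $\nabla\psi(Z)=\lambda(Z-\operatorname{prox}Z)$ is $3\lambda$-Lipschitz.

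**The unknown part.** Let $(P_i)$ be an admissible family, with induced projector $\mathcal P$. Let $\Theta_i$ be a contraction on $\mathcal H_i$ that commutes with $P_i$ and raises the level by one, meaning $\Lambda_i\Theta_i=\Theta_i(\Lambda_i+I)$.

Let $\mathcal AZ$ have $Y_i$-component $\Theta_iX_o\Theta_i^\top$ at each leaf $i$, and all other components zero. Then $\|\mathcal A\|\le1$, and $\mathcal A$ commutes with $\mathcal P$. Put

$$W(Z)=\langle Z,\mathcal AZ\rangle,\qquad \Psi(Z)=\psi(Z)-\beta W(Z)+4\lambda\|(I-\mathcal P)Z\|^2.$$

Given another admissible family $(Q_i)$, call $i$ *unfinished* if $\|\Theta_iv\|\ge\|v\|/4$ for all $v$ in the range of $Q_i$.

**Lemma 11 (Key lemma).** If at least $3r/4$ indices are unfinished, then for all $Z\in\mathcal E$,

$$\|\nabla\Psi(Z)\|\ge\frac\beta{200}-2\lambda\|(\mathcal P-\mathcal Q)Z\|.$$

### A.4 Proof of Theorem 7

**(i) The samples.** Let $\mathsf s$ be the level shift, with $\mathsf se_k=e_{k+1}$ for $k<K$ and $\mathsf se_K=0$. For $z\in[M]$, let $a_z$ act on cell $z$ by $e_0\mapsto e_1\mapsto0$. Put $\theta_z=\mathsf s\otimes a_z\otimes I$. For $\Gamma\subseteq\{0,\dots,J\}$, let $\Pi_\Gamma$ project onto the copies in $\Gamma$.

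Draw $U_1,\dots,U_r$ independently from Haar measure on the group of orthogonal maps of $\mathcal H$ that commute with $\Lambda$ and fix $\mathbf e$. These maps specify the instance and are hidden from the algorithm. Define

$$\Theta_{i,z}=U_i\theta_zU_i^\top,\qquad\Theta_i=\frac1M\sum_z\Theta_{i,z},\qquad P_i=U_i\Pi_{\{0\}}U_i^\top.$$

For $\Gamma\ni0$, let $\mathcal P_\Gamma$ be the projector induced by the family $(U_i\Pi_\Gamma U_i^\top)_i$.

A sample index is $j=(i,z,z',\Gamma)$, with independent coordinates. The coordinates $i\in[r]$ and $z,z'\in[M]$ are uniform. The set $\Gamma$ contains $0$, and contains each other copy independently with probability

$$\delta=\frac{\beta}{16000\,\lambda\rho},\qquad\text{where }\rho=4\sqrt h.$$

Let $\mathcal A_jZ$ have $Y_i$-component

$$\tfrac{\sqrt r}2\big(\Theta_{i,z}X_o\Theta_{i,z'}^\top+\Theta_{i,z'}X_o\Theta_{i,z}^\top\big)$$

and all other components zero. Since $w_i=1/r$, we have $\|\mathcal A_j\|\le1$ and $\mathbb E\mathcal A_j=\mathcal A/\sqrt r$. The inner maps are

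$$g_j(x)=\tfrac12\big(x,\ (I-\mathcal P_\Gamma)x,\ \mathcal A_jx\big)\in\mathcal E^3.\tag{4}$$

They are linear contractions.

In the bases rotated by the $U_i$, the projector $\mathcal P_\Gamma$ keeps a matrix entry exactly when all its copy indices lie in $\Gamma$. This has probability $1$ if they are all $0$, and at most $\delta$ otherwise. Thus $\bar{\mathcal P}=\mathbb E\mathcal P_\Gamma$ satisfies $\|\bar{\mathcal P}-\mathcal P\|\le\delta$.

**(ii) The outer function.** Put $\kappa=\beta\sqrt r$. Our parameter choices will ensure $\kappa\le\lambda$. Define

$$\phi(Z,Z',Z'')=\psi(Z)+4\lambda\|Z'\|^2-\kappa\langle Z,Z''\rangle,\qquad f_0(y)=\frac{\phi(2\rho y)}{\lambda\rho^2}.$$

Then $\nabla f_0$ is $36$-Lipschitz and $\|\nabla f_0(0)\|\le2$. Fix a smooth scalar cutoff $\chi$ equal to $1$ on $[0,4]$ and to $0$ on $[9,\infty)$. For a universal constant $C_1$, the function

$$f(y)=C_1^{-1}f_0\big(\chi(\|y\|^2)\,y\big)$$

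satisfies Assumption 3. It does not depend on the $U_i$.

On a neighbourhood of $\mathbb B$ we have $\Phi(x)=\bar\Psi(\rho x)/(C_1\lambda\rho^2)$, where $\bar\Psi$ is $\Psi$ with $\bar{\mathcal P}$ in place of $\mathcal P$. For $\|Z\|\le\rho$,

$$\|\nabla\bar\Psi(Z)-\nabla\Psi(Z)\|\le16\lambda\delta\rho=\beta/1000.\tag{5}$$

For $\|Z\|=\rho$,

$$\langle\nabla\bar\Psi(Z),Z\rangle\ge\lambda\rho(\rho-\sqrt{2h})-2\beta\rho^2>0.$$

Consequently $\operatorname{res}(x)=\|\nabla\Phi(x)\|$ on all of $\mathbb B$.

**(iii) What the samples reach.** For $S\subseteq[M]$ and $\tau\subseteq S$, let $v_\tau\in(\mathbb R^2)^{\otimes M}$ be the product vector with factors $e_1$ on $\tau$, $e_0$ on $S\setminus\tau$, and $u$ outside $S$. Let $\Xi_S$ be the orthogonal projector onto

$$\operatorname{span}\{e_k\otimes v_\tau:\ \tau\subseteq S,\ |\tau|\ge k\}.$$

It commutes with $\Lambda$ and fixes $e_0\otimes u^{\otimes M}$.

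For $z\in S$, the operator $\mathsf s\otimes a_z$ raises both $k$ and $|\tau|$ by one, or gives zero. It leaves the cells outside $S$ unchanged. It therefore conserves $|\tau|-k$ and commutes with $\Xi_S$.

Condition on the $N$ sample indices. Let $S_i$ be the set of cells $z,z'$ occurring in samples with first coordinate $i$. Define the admissible family

$$Q_i=U_i(\Xi_{S_i}\otimes e_0e_0^\top)U_i^\top\preceq P_i.$$

Suppose $|S_i|<K$, and let $v$ be a unit vector in the range of $\Xi_{S_i}$. It has no component at level $K$. Also $\langle v,a_zv\rangle=1/2$ for $z\notin S_i$. With $\bar a=M^{-1}\sum_za_z$, it follows that

$$\|(\mathsf s\otimes\bar a)v\|=\|\bar av\|\ge\langle v,\bar av\rangle\ge\frac{(M-K)/2-K}{M}\ge\frac14.$$

So $i$ is unfinished. Since $\sum_i|S_i|\le2N$,

$$N\le Kr/8\quad\Longrightarrow\quad\text{at least }3r/4\text{ indices are unfinished.}\tag{6}$$

**(iv) The rest of the true copy is hidden.** Let $\Gamma_*$ be the intersection of the sampled sets $\Gamma$. Fix $i$ and $c\in\Gamma_*$. Let $\pi_c$ exchange copies $0$ and $c$, and put

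$$O_c=\Xi_{S_i}\otimes I+(I-\Xi_{S_i})\otimes\pi_c.$$

This map is orthogonal and fixes $\mathbf e$. It commutes with $\Lambda$, with $\theta_z$ for all $z\in S_i$, and with every sampled $\Pi_\Gamma$.

Replacing $U_i$ by $U_iO_c$ thus preserves the law of the instance and leaves every sampled matrix unchanged. It also leaves $\widetilde x$ unchanged. However, it replaces $P_i-Q_i$ by

$$U_i\big((I-\Xi_{S_i})\otimes e_ce_c^\top\big)U_i^\top.$$

These $|\Gamma_*|$ projectors are mutually orthogonal.

Let $m_i$ be the sum of $w_G\|(P_i-Q_i)X\|_F^2$ over all matrices $X$ of $\widetilde x$ that have the factor $\mathcal H_i$, where $G$ is the node holding $X$. Averaging over $c$ and using $\|\widetilde x\|\le1$ gives

$$\mathbb E[m_i\mid\text{indices}]\le1/|\Gamma_*|.$$

For the tensor products $P=\bigotimes P_i$ and $Q=\bigotimes Q_i$ on any set of factors, we have $P-Q\preceq\sum_i(P_i-Q_i)$. For symmetric $X$, the decomposition $PXP-QXQ=(P-Q)XP+QX(P-Q)$ is orthogonal. Hence $\|(\mathcal P-\mathcal Q)\widetilde x\|^2\le2\sum_im_i$.

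Since $|\Gamma_*|-1$ is binomial with parameters $J$ and $\delta^N$,

$$\mathbb E\|(\mathcal P-\mathcal Q)\widetilde x\|^2\le\frac{2r}{J\delta^N}.$$

Take $J=\lceil20r(2000\lambda\rho/\beta)^2\delta^{-N}\rceil$. By Markov's inequality, with probability at least $0.9$,

$$2\lambda\rho\|(\mathcal P-\mathcal Q)\widetilde x\|\le\beta/1000.$$

When $N\le Kr/8$, Lemma 11, (5) and (6) show that on this event

$$\operatorname{res}(\widetilde x)\ge\frac{3\beta}{1000\,C_1\lambda\rho}=\frac{c_1}{Kh},\tag{7}$$

where $c_1>0$ is universal. The probability is averaged over the $U_i$, so some fixed choice of them achieves it.

**(v) Parameters for case 1.** Put $b=\log_2(1/\varepsilon)$ and $K=\lfloor c_1/(4b\varepsilon)\rfloor$. Let $r$ be the power of two in $[K^2b,2K^2b)$. For small $\varepsilon$ we have $b\le h\le2b$. Therefore $\kappa\le K\le\lambda$, and the right side of (7) is at least $2\varepsilon$. The permitted number of samples is

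$$Kr/8\ge K^3b/8=\Omega\big(\varepsilon^{-3}/\log^2(1/\varepsilon)\big).$$

**(vi) Parameters for case 2.** Take $r=h=2$ and $K=\lfloor c_1/(4\varepsilon)\rfloor$. Add an independent Bernoulli variable $\zeta$ of mean $K^{-2}$ to the sample index. In (4), replace $\mathcal A_j$ by $K\zeta\mathcal A_j$, and use $\kappa=\sqrt2\,\beta K\le\lambda$.

Then $\mathbb E\|A_j\|^2\le3/4$, and the formula for $\Phi$ is unchanged. Only samples with $\zeta=1$ need to be counted in the sets $S_i$. If $N\le K^3/40$, their number is at most $K/4=Kr/8$ with probability at least $0.9$. So (7) holds with probability at least $0.8$.

In both cases $l=3d$ and $\log d=O(r(K+\log J))=O(\varepsilon^{-5})$. ∎

### A.5 Proof of Lemma 11

We first state the corresponding result for the constrained potential. Its proof is in §B.2.

**Lemma 12 (No reachable stationary point).** Suppose at least $3r/4$ indices are unfinished. If $Z\in\mathcal C$ and $\mathcal QZ=Z$, then

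$$\operatorname{dist}\big(\nabla(V+\beta W)(Z),\,N_{\mathcal C}(Z)\big)>\beta/50.$$

We deduce Lemma 11 in three steps.

**(i) For any admissible family, $\operatorname{prox}$ preserves the range of $\mathcal Q$.** By (3), $\nabla V$ preserves this range. Indeed, its components are sums of multiples of $E_G$, levelwise multiples of $X_G$, $T_G$ and $Y_i$, and contractions of $\omega_G(\Lambda_G)Y_G$ against one child's matrix.

Let $\mathcal QZ=Z$. Let $Z'$ minimize the proximal objective over $\mathcal C\cap\operatorname{range}\mathcal Q$, and let $n$ be that objective's gradient at $Z'$. Then $\mathcal Qn=n$. For $Z''\in\mathcal C$, Lemma 10 gives

$$\langle n,Z''-Z'\rangle=\langle n,\mathcal QZ''-Z'\rangle\ge0.$$

So $Z'=\operatorname{prox}Z$.

**(ii) The function $\Psi_0=\psi-\beta W$ has $\|\nabla\Psi_0\|>\beta/100$ on the range of $\mathcal Q$.** Suppose this fails at $Z$. Put $Z'=\operatorname{prox}Z$ and $t=\|Z-Z'\|$.

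The gradient $\nabla W$ is $2$-Lipschitz and has norm at most $2$ on $\mathcal C$. Thus $\lambda t\le\beta/100+2\beta+2\beta t$, which gives $t\le1/1000$.

Optimality of $Z'$ means $\nabla V(Z')+\lambda(Z-Z')\in N_{\mathcal C}(Z')$. The distance in Lemma 12, evaluated at $Z'$, is therefore at most

$$\|\beta\nabla W(Z')-\lambda(Z-Z')\|\le\beta/100+2\beta t<\beta/50.$$

By (i), this contradicts Lemma 12.

**(iii) General $Z$.** The gradient $\nabla\Psi_0$ is $4\lambda$-Lipschitz. It preserves the range of $\mathcal P$, by (i) and because $\mathcal A$ commutes with $\mathcal P$. With $Z^\perp=(I-\mathcal P)Z$,

$$(I-\mathcal P)\nabla\Psi(Z)=8\lambda Z^\perp+(I-\mathcal P)\big(\nabla\Psi_0(Z)-\nabla\Psi_0(\mathcal PZ)\big).$$

Hence $4\lambda\|Z^\perp\|\le\|\nabla\Psi(Z)\|$. It follows that

$$\|\nabla\Psi_0(\mathcal PZ)\|\le\|\mathcal P\nabla\Psi(Z)\|+4\lambda\|Z^\perp\|\le2\|\nabla\Psi(Z)\|.$$

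By (ii), the left side is at least $\beta/100-4\lambda\|(\mathcal P-\mathcal Q)Z\|$. ∎

## B Detailed Proofs of Auxiliary Lemmas

### B.1 Proof of Lemma 10

The generators (2) are PSD pairs. Taking $C=I$ and $C'=I$ gives $(\operatorname{mar}B,B)$, which is graded when $B$ is. Taking $C=I$, $C'=0$ and the matrix $B\otimes vv^\top$, for a unit vector $v$, gives $(B,0)$. This proves part 1.

For $\|C'\|\le1$, the linear map

$$(X,Y)\mapsto\big(CXC^\top,\ (C\otimes C')Y(C\otimes C')^\top\big)$$

sends generators to generators. Part 2 follows by taking $C=\varphi(\Lambda_G)^{1/2}$ and $C'=I$, or by taking $C$ and $C'$ to be tensor products of the $Q_i$.

For part 3 we use Lieb's (1973) concavity theorem: for every fixed matrix $C$, the function $\operatorname{tr}(R_1^{1/2}CR_2^{1/2}C^\top)$ is jointly concave in the PSD matrices $R_1,R_2$.

Apply it with $C\otimes I$, $R_1=B_1^2$ and $R_2=B_2^2$. The value is unchanged when both arguments are conjugated by $I\otimes O$ with $O$ orthogonal. Averaging over Haar-distributed $O$ sends a matrix $R$ to $(\operatorname{tr}'R)\otimes I/\dim\mathcal H_G'$. Jensen's inequality therefore gives

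$$\operatorname{tr}\big(B_1(C\otimes I)B_2(C\otimes I)^\top\big)\le\operatorname{tr}\big((\operatorname{mar}B_1)\,C\,(\operatorname{mar}B_2)\,C^\top\big).\tag{8}$$

If $\|C'\|\le1$ and $B_2'=(I\otimes C')B_2(I\otimes C')^\top$, then $\operatorname{tr}'(B_2')^2\preceq\operatorname{tr}'B_2^2$. The square root is operator monotone, so $\operatorname{mar}B_2'\preceq\operatorname{mar}B_2$. Thus (8) also holds with $C\otimes C'$ on the left.

This says that any two generators $(X_1,Y_1)$ and $(X_2,Y_2)$ satisfy $\langle Y_1,Y_2\rangle\le\langle X_1,X_2\rangle$. By bilinearity and continuity, $\|Y\|_F\le\|X\|_F$ throughout the cone. Applying this to $|\varphi|(\Lambda_G)(X,Y)$ proves part 3. ∎

### B.2 Proof of Lemma 12

Suppose that $\nabla(V+\beta W)(Z)-R\in N_{\mathcal C}(Z)$ for some $R$ with $\|R\|\le\beta/50$. Put $\eta_G=\|R_G\|_F$. By Cauchy–Schwarz,

$$\bar\eta:=\sum_Gw_G\eta_G\le\sqrt h\,\|R\|\le1/5000.$$

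Let $F_G$ be the $G$-component of the gradient of $\frac1{16}\sum_{G'}w_{G'}D_{G'}+\beta W$. All matrices in $Z$ are PSD. Hence each term that the product rule contributes to $F_G$ has nonnegative inner product with every element of $\mathcal K_G$. Inner products at a single node are unweighted below.

**(i) Optimality at a node.** Call $G$ *full* if $\|X_G\|_F=1$, and *short* otherwise.

At a short node, $(X_G+E_G,0)$ is a feasible direction of Frobenius norm at most $2$. Along it, the third term of the bracket in (3) has derivative at least

$$K\big(2\|X_G\|_F^2+1-\|X_G\|_F^2\big)\ge K.$$

All other terms have nonnegative derivative, so $K\le2\eta_G$. For short nodes, define $\mu_G=0$ and $\sigma_G=K$.

At a full node, the normal cone is $N_{\mathcal K_G}(Z_G)+\mathbb R_+(X_G,0)$, because $0\in\mathcal K_G$ strictly satisfies the norm constraint. The gradient of the third term is also a multiple of $(X_G,0)$. So there is $\mu_G\in\mathbb R$ such that

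$$\langle(\Lambda_G-\mu_G)X_G,\Delta_X\rangle+\langle F_G,\Delta\rangle\le\langle R_G,\Delta\rangle\qquad\text{for all }\Delta=(\Delta_X,\Delta_Y)\in\mathcal K_G,\tag{9}$$

with equality at $\Delta=Z_G$.

The level blocks of $Z_G$ lie in $\mathcal K_G$ and sum to $Z_G$. Equality therefore holds for each block, and by linearity for $\Delta=\varphi(\Lambda_G)Z_G$ with any real $\varphi$. For full nodes, define $\sigma_G=\|(\Lambda_G-\mu_G)X_G\|_F$.

Both kinds of node satisfy

$$\big|\langle X_G,\Lambda_GX_G\rangle-\mu_G\big|\le\sigma_G,\qquad\|\omega_G(\Lambda_G)Y_G\|_F\le\sigma_G.\tag{10}$$

For the second bound, Lemma 10 and Jensen's inequality bound the square by $\sum_{\ell,\ell'}p_G(\ell)p_G(\ell')(\ell-\ell')_+^2$. At a full node this is the variance of $p_G$, which is at most $\sigma_G^2$. At a short node it is at most $K^2$.

**(ii) Levels are concentrated.** Let $G$ be full, and omit its subscript. Equality in (9) at $(\Lambda-\mu)Z$, together with Lemma 10 and the positivity of $F$, gives

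$$\sigma^2=\langle R-F,(\Lambda-\mu)Z\rangle\le\sqrt2\,\eta\sigma+\langle F,(\mu-\Lambda)_+Z\rangle.$$

We bound the three kinds of contribution to the last term.

*The node's own coupling.* Let $t_\ell\ge0$ be the inner product of the level-$\ell$ blocks of $Y$ and $T$. Then $\sum_\ell t_\ell\le1$ and $\sum_\ell|\ell-\mu|t_\ell\le\sigma$. The derivative of $D_G$ along $(\mu-\Lambda)_+Z$ is

$$\sum_{\ell>\ell'}(\ell-\ell')\,t_\ell\,p(\ell')\big[(\mu-\ell)_++2(\mu-\ell')_+\big].$$

This is at most

$$3\sum_{\ell,\ell'}\big(|\ell-\mu|+|\ell'-\mu|\big)\,|\ell'-\mu|\,t_\ell\,p(\ell')\le6\sigma^2.$$

*Other nodes' couplings.* Write $G\to G'$ if $T_{G'}$ involves $X_G$. By (10), the derivative of such a $D_{G'}$ is at most $\sigma_{G'}\sigma$.

*The term $\beta W$.* It contributes at most $\beta\sigma$ at a leaf or at the root, and zero elsewhere.

Combining these bounds and dividing by $\sigma$, we obtain

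$$\tfrac{10}{16}w_G\sigma_G\le2w_G\eta_G+\tfrac1{16}\sum_{G':\,G\to G'}w_{G'}\sigma_{G'}+\beta w_G\mathbf 1\{G\text{ is a leaf or the root}\}.$$

This is trivial if $\sigma_G=0$. It also holds at short nodes, where $\sigma_G\le2\eta_G$.

Now sum over $G$. Each $G'$ occurs at most twice, and the leaves and root have total weight $2$. Thus

$$\bar\sigma:=\sum_Gw_G\sigma_G\le4\bar\eta+4\beta<0.041.\tag{11}$$

Short nodes have $\sigma_G\ge1$. So the root is full, and the fraction of short leaves is below $0.041$.

**(iii) Nodes keep up with their targets.** Let $G$ be full. Let $B$ be a graded PSD matrix on $\mathcal H_G\otimes\mathcal H_G'$, supported where $\Lambda_G\ge\mu_G$. Then $\operatorname{mar}B$ is also supported there.

Apply (9) to $\Delta=(\operatorname{mar}B,B)$. Every term on the left is nonnegative, so each can be bounded separately:

$$\tfrac1{16}\langle\omega_G(\Lambda_G)T_G,B\rangle\le\sqrt2\,\eta_G\|B\|_F,\tag{12}$$

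$$\beta\langle\Theta_iX_o\Theta_i^\top,B\rangle\le\sqrt2\,\eta_i\|B\|_F\qquad\text{if }G\text{ is the leaf }i.\tag{13}$$

By Jensen's inequality and (10), $\omega_G(\ell)\ge(\ell-\mu_G-\sigma_G)_+$. Taking $B=(\Lambda_G-\mu_G-\sigma_G)_+T_G$ in (12) gives $\|B\|_F\le23\eta_G$. Since $\|T_G\|_F\le1$,

$$\langle T_G,(\Lambda_G-\mu_G)_+T_G\rangle\le\sigma_G+23\eta_G.\tag{14}$$

This also holds at short nodes, where the left side is at most $K=\sigma_G$.

For a node with children $G_1,G_2$, we deduce

$$\tfrac12(\mu_{G_1}+\mu_{G_2})-\mu_G\le\sigma_G+23\eta_G+\tfrac12(\sigma_{G_1}+\sigma_{G_2}).\tag{15}$$

If both children are full, then $\|T_G\|_F=1$. In that case (15) follows from (10), (14) and $\Lambda_G=\frac12(\Lambda_{G_1}+\Lambda_{G_2})$. If one child, say $G_1$, is short, then (15) follows from

$$\mu_{G_1}=0,\qquad \mu_{G_2}\le K+\sigma_{G_2}=\sigma_{G_1}+\sigma_{G_2},\qquad \mu_G\ge-\sigma_G.$$

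Multiply (15) by $w_G$ and sum over the non-leaf nodes. The left side telescopes, giving

$$\frac1r\sum_i\mu_i-\mu_o\le2\bar\sigma+23\bar\eta.\tag{16}$$

**(iv) Many leaves can still be pushed upward.** Choose $i\in[r]$ uniformly. Independently, choose a level vector $(k_1,\dots,k_r)$ with probability equal to the squared Frobenius norm of the corresponding block of $X_o$. Put $\xi=k_i-\mu_i$.

By (10) and (16), $\mathbb E\xi\ge-3\bar\sigma-23\bar\eta$. By (14) at the leaves, $\mathbb E\xi_+\le\bar\sigma+23\bar\eta$. Therefore

$$\mathbb P(\xi<-1)\le\mathbb E\xi_-\le4\bar\sigma+46\bar\eta<0.18.$$

Let $\mathcal I$ be the set of leaves that are full and unfinished. Let $X^{(i)}$ be the sum of the blocks of $X_o$ with $k_i+1\ge\mu_i$. Then

$$\frac1r\sum_{i\in\mathcal I}\|X^{(i)}\|_F^2=\mathbb P(i\in\mathcal I,\ \xi\ge-1)\ge1-0.25-0.041-0.18>\tfrac12.$$

For $i\in\mathcal I$, take $B=\Theta_iX^{(i)}\Theta_i^\top$. It is graded, PSD and supported where $\Lambda_i\ge\mu_i$. It also satisfies $\langle\Theta_iX_o\Theta_i^\top,B\rangle\ge\|B\|_F^2$.

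Since $\mathcal QZ=Z$, we have $X^{(i)}=Q_iX^{(i)}Q_i$. As $i$ is unfinished, $\|B\|_F\ge\|X^{(i)}\|_F/16$. Inequality (13) now gives

$$\eta_i\ge\frac{\beta}{16\sqrt2}\|X^{(i)}\|_F.$$

Hence

$$\|R\|^2\ge\frac1r\sum_{i\in\mathcal I}\eta_i^2\ge\frac{\beta^2}{1024},$$

which contradicts $\|R\|\le\beta/50$. ∎
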